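\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\title{The Complexity of Distributed Fault Diagnosis in Discrete Event Systems with Transmission Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note determines the complexity of verifying $K^T$-codiagnosability, the property that agents exchanging delayed observations detect every fault of a discrete event system within $K$ steps at transmission efficiency $T$. The known test covers two agents and is exponential in the worst case. We give a necessary and sufficient condition for any number $N$ of agents, with the messages of each sender arriving in order. It uses a structure named cut verifier, which depends on neither $K$ nor $T$. For two agents, the least feasible $K$ is obtained in time cubic in the system size and in the delay bound. For every fixed $N\geq2$, verification is NL-complete, hence polynomial, even when $K$, $T$ and the distances are written in binary. It is PSPACE-complete when $N$ is part of the input. Under the exponential time hypotheses, the exponent $N+1$ of the system size and the factor $2^{O(N^2)}$ in our running time are both optimal. Finally, for positive distances and $T\to0$, the least feasible $K$ is either infinite or $\lambda/T+O(1)$ for a computable rational $\lambda$.
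\end{abstract}

\section{Introduction}\label{sec:intro}

A fault of a discrete event system (DES) is diagnosable if its occurrence can be inferred from the observable events after boundedly many steps \cite{sampath}. When several agents observe the system without communicating, the corresponding property is codiagnosability \cite{debouk}. Both properties can be verified by running a faulty string against healthy strings in a product automaton \cite{jiang,yoo,qiu06}. This takes polynomial time for a fixed number of agents, while codiagnosability is PSPACE-complete for an arbitrary number \cite{cassez}.

Less is known when observations are delayed. Qiu and Kumar \cite{qiu05} studied agents that forward their observations over bounded-delay channels, by composing the system with models of the channel contents. Hou et al.\ \cite{hou} considered delays between the system and agents that do not communicate. By counting steps instead of storing events, they obtained a test that is polynomial in the values of the delay bounds for a fixed number of agents. For agents that combine immediate local observations with delayed, timestamped messages, Wang, Baldi, Yu and Yin \cite{wang} introduced $K^T$-codiagnosability. Their main result \cite[Theorem~1]{wang} tests it for two agents and one pair $(K,T)$ at a time. The test relies on observers, so its worst-case cost is exponential in the number of states \cite[Remark~2]{wang}. Their method for a single agent with delayed observations is also based on an observer \cite{wangcdc}.

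We show that observers are unnecessary. What an agent has received is determined by one cut point per sender. A product automaton can guess these points, and the delay bounds then become linear constraints on its paths. Let $|G|$ be the size of the system, $N$ the number of agents and $\bar d$ the largest delay bound. The contributions are as follows.
\begin{itemize}
\item One structure characterizes $K^T$-codiagnosability for all $K$, all $T$ and all network weights. It gives the least feasible $K$ in time $2^{O(N^2)}(|G|(\bar d+2))^{N+1}$, which is cubic in the setting of \cite{wang} (cf.\ Theorem~\ref{th:main}).
\item For fixed $N$, the problem is NL-complete with all numbers in binary. It is therefore solvable in time polynomial in $|G|$ and in the number of \emph{digits} of $K$, $T$ and the weights (cf.\ Theorem~\ref{th:nl}).
\item For positive distances, the least feasible $K$ at small $T$ is either infinite or within a constant of $\lambda/T$. For fixed $N$, the slope $\lambda$ is computable in polynomial time (cf.\ Theorem~\ref{th:slope}).
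\item For variable $N$ the problem is PSPACE-complete. The exponent $N+1$ is optimal under the strong exponential time hypothesis (SETH), and the factor $2^{O(N^2)}$ is optimal under the exponential time hypothesis (ETH) (cf.\ Theorem~\ref{th:lower}). No such factor is needed without communication.
\end{itemize}
The property is defined in \cite{wang} for $N=2$ only. For $N>2$ we use the extension in which each sender's messages arrive in order, and we prove that it agrees with \cite{wang} for $N=2$. Besides the product construction, we borrow the normal form of Kopczy\'nski and To \cite{kt} and the use of automata intersection for lower bounds \cite{cassez,kozen,wehar}. No proof relies on \cite[Theorem~1]{wang}.

Section~\ref{sec:prel} fixes the notation, and Section~\ref{sec:def} defines the property. Section~\ref{sec:ver} develops the verification method, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:concl} concludes.

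\section{Preliminaries}\label{sec:prel}

The system is a finite, possibly nondeterministic automaton
\[
G=(X,E,\alpha,X_0),
\]
with states $X$, events $E$, transition function $\alpha:X\times E\to2^X$ and nonempty set of initial states $X_0$. Its size $|G|$ is the total number of states, events and transitions. The generated language $\mathcal L(G)$ is assumed live, i.e., each of its strings can be extended. We write $\epsilon$ for the empty string, $|s|$ for the length of $s$, and an overline for prefix closure. For $F\subseteq E$, the projection $P_F$ erases the events outside $F$.

The observable events form the set $E_o$, and $f\in E\setminus E_o$ is the fault. A string is \emph{healthy} if it does not contain $f$. Given $K\in\mathbb N=\{0,1,\dots\}$, we write $\Delta(s)=K$, as in \cite{wang}, when $s$ contains $f$ and has at least $K$ events after its first $f$.

Inequalities between vectors are componentwise. We use the following standard facts \cite{ab}: $\mathrm{NL}=\mathrm{coNL}\subseteq\mathrm P$, graph reachability is NL-complete, nondeterministic polynomial space equals PSPACE, and logspace functions are closed under composition. ETH states that 3-SAT on $\nu$ variables cannot be solved in time $2^{o(\nu)}$. SETH implies that, for no $\delta>0$, CNF-SAT can be solved in time $2^{(1-\delta)\nu}$ times a polynomial in the formula size \cite{ip}.

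\section{Distributed Diagnosability}\label{sec:def}

\subsection{Distributed Observation}

Let $I=\{1,\dots,N\}$ with $N\ge2$. Agent $a_i$ observes the events of $E_i$, where $E_o=\bigcup_{i\in I}E_i$ and the sets $E_i$ may overlap. The agents are the vertices of a connected undirected graph with nonnegative rational weights, and $|a_ia_j|$ is the shortest-path distance. At a rational efficiency $T>0$, an observation of $a_j$ reaches $a_i$ within
\[
d_{ij}=\lceil |a_ia_j|/T\rceil
\]
steps of the system. Thus $d_{ii}=0$. Let $\bar d=\max_{i,j}d_{ij}$. Timestamps let an agent arrange the events it knows in their order of occurrence.

\begin{definition}\label{def:view}
(Cuts and views) An \emph{$i$-cut} of a string $s$ is an integer vector $(c_j)_{j\in I}$ such that
\[
0\le c_j\le|s|,\qquad |s|-c_j\le d_{ij}\qquad(j\in I).
\]
The $q$-th event $e$ of $s$ is \emph{delivered} if $e\in E_j$ and $q\le c_j$ for some $j\in I$. The subsequence of delivered events is the \emph{view} of the cut. The set of views of all $i$-cuts of $s$ is denoted by $\mathcal O_i(s)$.
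\end{definition}

Intuitively, $a_i$ has received what $a_j$ observed during the first $c_j$ steps. Since $c_i=|s|$, its own events are always delivered.

\subsection{$K^T$-codiagnosability}

\begin{definition}\label{def:kt}
($K^T$-codiagnosability) A string $s$ is \emph{ambiguous for $a_i$} if $\mathcal O_i(s)\cap\mathcal O_i(s')\ne\emptyset$ for some healthy $s'\in\mathcal L(G)$. The language $\mathcal L(G)$ is \emph{$K^T$-codiagnosable} if no $s\in\mathcal L(G)$ with $\Delta(s)=K$ is ambiguous for all agents. The least such $K$ is denoted by $K^*(T)$, with $K^*(T)=\infty$ if there is none.
\end{definition}

The property holds exactly for $K\ge K^*(T)$. Replacing $\mathcal O_i(s)$ by $\{P_{E_i}(s)\}$ gives the decentralized notion of \emph{$K$-codiagnosability}.

For two agents, \cite[Definition~3]{wang} is phrased through the operator
\begin{multline*}
\zeta_F^d(s)=\{u\in\overline s\mid\exists t\in\overline s:\\
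|t|\ge|s|-d,\ P_F(u)=P_F(t)\}.
\end{multline*}
With $F=E_o\setminus E_i$ and $d=d_{12}$, agent $a_i$ is there taken to confuse $s$ and $s'$ when
\begin{equation}\label{eq:old}
\begin{gathered}
P_{E_i}(s)=P_{E_i}(s'),\\
P_{E_o}(\zeta_F^d(s))\cap P_{E_o}(\zeta_F^d(s'))\ne\emptyset .
\end{gathered}
\end{equation}
The next lemma shows that the two definitions coincide.

\begin{lemma}\label{lem:same}
For $N=2$, condition (\ref{eq:old}) holds if and only if $\mathcal O_i(s)\cap\mathcal O_i(s')\neq\emptyset$.
\end{lemma}
\begin{IEEEproof}
For $s=uv$, put $\omega_s(u)=P_{E_o}(u)P_{E_i}(v)$. By Definition~\ref{def:view}, the views of $s$ are the words $\omega_s(t)$ with $t\in\overline s$ and $|t|\ge|s|-d$. If two prefixes have the same projection $P_F$, then no event of $F$ lies between their ends, so they have the same value of $\omega_s$. Hence $\mathcal O_i(s)=\omega_s(\zeta_F^d(s))$.

($\Rightarrow$) Write $s=uv$ and $s'=u'v'$ with $u\in\zeta_F^d(s)$, $u'\in\zeta_F^d(s')$ and $P_{E_o}(u)=P_{E_o}(u')$. Then $P_{E_i}(u)=P_{E_i}(u')$, and $P_{E_i}(s)=P_{E_i}(s')$ gives $P_{E_i}(v)=P_{E_i}(v')$. Thus $\omega_s(u)=\omega_{s'}(u')$.

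($\Leftarrow$) Let $o=\omega_s(u)=\omega_{s'}(u')$ with $u\in\zeta_F^d(s)$ and $u'\in\zeta_F^d(s')$. Then $P_{E_i}(s)=P_{E_i}(o)=P_{E_i}(s')$. Shorten $u$ so that it ends with its last event in $F$, or to $\epsilon$ if it has none, and do the same with $u'$. This preserves membership in $\zeta_F^d$ and the view $o$. Now $P_{E_o}(u)$ and $P_{E_o}(u')$ both equal the shortest prefix of $o$ that contains all its occurrences of events in $F$.
\end{IEEEproof}

\section{Verification of Distributed Diagnosability}\label{sec:ver}

A violation of Definition~\ref{def:kt} consists of one faulty string, $N$ healthy strings and $2N$ cuts. We first build a graph whose paths spell out these objects, and then analyze its path weights.

\subsection{Cut Verifier}

For $B\subseteq I$, let $E(B)=\bigcup_{j\in I\setminus B}E_j$ be the set of events that are still delivered when the senders in $B$ have been cut off. The \emph{cut verifier} $\mathcal V$ is a directed multigraph with states
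\[
z=\big(x_0,x_1,\dots,x_N,\varphi,(B_i,B_i')_{i\in I}\big),
\]
where $x_0,\dots,x_N\in X$, $\varphi\in\{0,1\}$ and $B_i,B_i'\subseteq I\setminus\{i\}$. The component $x_0$ reads the faulty string, and $\varphi$ records whether $f$ has occurred. The component $x_i$ reads a healthy string for $a_i$. The sets $B_i$ and $B_i'$ contain the senders cut off from $a_i$ in these two strings. The number of states is
\begin{equation}\label{eq:m}
m=2\cdot4^{N(N-1)}|X|^{N+1},
\end{equation}
that is, $32|X|^3$ for two agents.

A state is initial if $x_0,\dots,x_N\in X_0$, $\varphi=0$ and all the sets are empty. It is final if $\varphi=1$. A path from an initial to a final state is \emph{accepting}. There are three kinds of edges, and components that are not mentioned remain unchanged.
\begin{enumerate}
\item \emph{Cut move.} One new index $j\ne i$ is inserted in one set $B_i$ or $B_i'$.
\item \emph{Joint move on $e\in E$.} The component $x_0$ takes an $e$-transition of $G$. For every $i$ with $e\in E(B_i)$, it is required that $e\in E(B_i')$, and $x_i$ takes an $e$-transition too. If $e=f$, then $\varphi$ is set to $1$.
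\item \emph{Private move.} For one $i\in I$, the component $x_i$ takes an $e$-transition with $e\notin E(B_i')\cup\{f\}$.
\end{enumerate}

Each edge has a weight $w=(\kappa,\rho)\in\{0,1\}^D$, where $D=1+2N(N-1)$ and $\rho$ has entries $\rho_{ij}$ and $\rho'_{ij}$ for $i\ne j$. The weight is evaluated in the state that the edge leaves:
\begin{itemize}
\item if $x_0$ takes a transition, then $\kappa=\varphi$, and $\rho_{ij}=1$ for all $i\in I$ and $j\in B_i$;
\item if $x_i$ takes a transition, $i\in I$, then $\rho'_{ij}=1$ for all $j\in B_i'$.
\end{itemize}
All other entries are $0$. The weight $w(\pi)=(\kappa(\pi),\rho(\pi))$ of a path is the sum of its edge weights. Let $\mathbf d$ be the vector having $d_{ij}$ at the positions of both $\rho_{ij}$ and $\rho'_{ij}$. Note that $\mathcal V$ does not depend on $K$, $T$ or the network weights.

\begin{example}\label{ex:heat}
(A path of the cut verifier). As in the air heating example of \cite{wang}, take $\mathcal L(G)=\overline{e_2e_1e_2^*\cup fe_1e_2^*}$, $E_1=\{e_1\}$ and $E_2=\{e_2\}$. Consider the following moves: joint $f$; insert $2$ in $B_1'$; private $e_2$ of $x_1$; insert $1$ in $B_2$; joint $e_1$; insert $2$ in $B_1$; joint $e_2$. The components $x_0,x_1,x_2$ read $fe_1e_2$, $e_2e_1$ and $e_2$, respectively. The path is accepting, with $\kappa=2$ and $(\rho_{12},\rho_{21},\rho'_{12},\rho'_{21})=(1,2,2,0)$. It shows that, when $d_{12}\ge2$, both agents may still be unaware of the fault two steps after it occurs. \hfill$\Box$
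\end{example}

\subsection{Verification of $K^T$-codiagnosability}

\begin{theorem}\label{th:main}
Let $\mathcal V$ be the cut verifier of $G$ and $E_1,\dots,E_N$. Then $\mathcal L(G)$ is $K^T$-codiagnosable if and only if $\mathcal V$ has no accepting path $\pi$ such that
\begin{equation}\label{eq:cond}
\kappa(\pi)\ge K\quad\text{and}\quad\rho(\pi)\le\mathbf d .
\end{equation}
Moreover, given the bounds $d_{ij}$, the value $K^*(T)$ can be computed in time
\begin{equation}\label{eq:time}
2^{O(N^2)}\big(|G|(\bar d+2)\big)^{N+1}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
($\Rightarrow$) Suppose that an accepting path $\pi$ satisfies (\ref{eq:cond}). Let $s,s_1,\dots,s_N\in\mathcal L(G)$ be the strings read by $x_0,x_1,\dots,x_N$. The string $s$ contains $f$, and exactly $\kappa(\pi)$ events follow its first $f$. Hence $\Delta(s)=K$. Each $s_i$ is healthy, because private moves exclude $f$ and $f\notin E(B_i)$.

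Let $c_{ij}$ be the number of events of $s$ read before $j$ enters $B_i$, with $c_{ij}=|s|$ if it never does. Define $c'_{ij}$ in the same way from $s_i$ and $B_i'$. For $j\ne i$,
\begin{equation}\label{eq:age}
|s|-c_{ij}=\rho_{ij}(\pi),\qquad |s_i|-c'_{ij}=\rho'_{ij}(\pi).
\end{equation}
By (\ref{eq:cond}), $(c_{ij})_j$ and $(c'_{ij})_j$ are $i$-cuts of $s$ and $s_i$.

The $q$-th event of $s$ is read while $j\notin B_i$ if and only if $q\le c_{ij}$. So it is delivered to $a_i$ if and only if it belongs to $E(B_i)$ when it is read, i.e., if and only if $x_i$ takes part in that move. Likewise, an event of $s_i$ is delivered if and only if it belongs to $E(B_i')$ when it is read, i.e., if and only if it is read in a joint move. Both views therefore equal the sequence of events read together by $x_0$ and $x_i$. Thus $s$ is ambiguous for all agents.

($\Leftarrow$) Suppose that $s\in\mathcal L(G)$ has $\Delta(s)=K$ and is ambiguous for all agents. For each $i$, choose a healthy $s_i\in\mathcal L(G)$ and $i$-cuts $(c_{ij})_j$ of $s$ and $(c'_{ij})_j$ of $s_i$ with equal views. Fix runs of $G$ on these $N+1$ strings. We construct a path that follows these runs.

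Let $p$ and $p_i$ be the numbers of events of $s$ and $s_i$ read so far. At the start, and after each joint or private move, apply cut moves so that
\[
B_i=\{j\ne i\mid c_{ij}\le p\},\qquad B_i'=\{j\ne i\mid c'_{ij}\le p_i\}.
\]
Then the next event of $s$ is delivered to $a_i$ if and only if it lies in $E(B_i)$. The same holds for $s_i$ and $E(B_i')$. We maintain the invariant that, for each $i$, the parts of $s$ and $s_i$ already read contain equally many events delivered to $a_i$.

Let $e$ be the next event of $s$, and consider each $i$ such that this occurrence is delivered to $a_i$. Since the views are equal, the unread part of $s_i$ contains a delivered event, and the first one is $e$. The events before it are undelivered and differ from $f$, so we read them by private moves. This affects only $x_i$ and $B_i'$. Once it has been done for all such $i$, the joint move on $e$ is enabled, and it preserves the invariant.

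When $s$ is exhausted, the remaining events of each $s_i$ are undelivered, and we read them by private moves. The resulting path is accepting, has $\kappa(\pi)\ge K$ and satisfies (\ref{eq:age}). Hence (\ref{eq:cond}) holds.

(Running time) The equivalence just proved gives
\begin{equation}\label{eq:kstar}
K^*(T)=1+\sup\{\kappa(\pi)\mid\pi\text{ accepting},\ \rho(\pi)\le\mathbf d\},
\end{equation}
with $\sup\emptyset=-1$. To enforce $\rho(\pi)\le\mathbf d$, one clock per string is enough. Extend the states by clocks $h_0,\dots,h_N\in\{0,\dots,\bar d,\infty\}$, all initially $\infty$. Inserting $j$ in $B_i$ replaces $h_0$ by $\min(h_0,d_{ij})$, and inserting $j$ in $B_i'$ replaces $h_i$ by $\min(h_i,d_{ij})$. A transition of $x_k$, $0\le k\le N$, is allowed only if $h_k>0$, and it decrements $h_k$, with $\infty-1=\infty$. By induction along a path $\pi$ from an initial state,
\begin{align*}
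h_0&=\min\{d_{ij}-\rho_{ij}(\pi)\mid i\in I,\ j\in B_i\},\\
h_i&=\min\{d_{ij}-\rho'_{ij}(\pi)\mid j\in B_i'\},
\end{align*}
with $\min\emptyset=\infty$. So the clocked graph retains exactly the paths from initial states with $\rho(\pi)\le\mathbf d$.

A move is either one of at most $2N^2$ insertions, or a choice, for each $x_k$, of a transition of $G$ or of a state at which it stays. Hence the clocked graph can be built within the bound (\ref{eq:time}). Keep its reachable part and compute the strongly connected components. If no final state is reachable, then $K^*(T)=0$. If an edge with $\kappa=1$ lies inside a component, then $K^*(T)=\infty$, since such an edge joins final states. Otherwise (\ref{eq:kstar}) is a longest-path problem on the acyclic graph of components. All these steps take linear time.
\end{IEEEproof}

\begin{remark}
(Two agents). By Lemma~\ref{lem:same}, Theorem~\ref{th:main} decides the property of \cite[Theorem~1]{wang}, for all $K$ at once, in time $O(|G|^3(d_{12}+1)^3)$.
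\end{remark}

\subsection{Large Delays}

The bound (\ref{eq:time}) is exponential in the number of digits of $\bar d$. To remove this dependence, we describe all path weights by short paths and cycles. The next lemma is a version of the normal form for Parikh images in \cite{kt}, and we include a proof.

Consider a directed multigraph with $m$ states, some initial and some final, and edge weights in $\{0,1\}^D$. Put
\begin{equation}\label{eq:L}
M=D!\,m^D,\qquad L=m^2+m(m+1)^DM .
\end{equation}
A \emph{scheme} $(\pi;\gamma_1,\dots,\gamma_r)$ consists of an accepting path $\pi$ of length at most $L$ and of $r\ge0$ closed paths $\gamma_k$ of length at most $m$. Each $\gamma_k$ must start at a state of $\pi$, and the weights $w(\gamma_k)$ must be linearly independent. In particular, these weights are nonzero and $r\le D$.

\begin{lemma}\label{lem:scheme}
The weights of the accepting paths are exactly the vectors
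\begin{equation}\label{eq:scheme}
w(\pi)+\textstyle\sum_{k=1}^r y_kw(\gamma_k),
\end{equation}
where $(\pi;\gamma_1,\dots,\gamma_r)$ is a scheme and $y\in\mathbb N^r$.
\end{lemma}
\begin{IEEEproof}
Inserting $y_k$ copies of each $\gamma_k$ in $\pi$ gives an accepting path of weight (\ref{eq:scheme}).

Conversely, take an accepting path of weight $b$. Split it at the first visit of each state into at most $m$ segments. Erase simple cycles from each segment until it repeats no state. The endpoints of the segments are preserved. We obtain an accepting path $\pi_0$ of length less than $m^2$ that visits every state of the original path.

Let $S\subseteq\{0,\dots,m\}^D$ be the set of nonzero weights of the erased cycles. For each $v\in S$, fix an erased cycle $\gamma_v$ of weight $v$. The equation $b-w(\pi_0)=\sum_{v\in S}y_vv$ has a solution in $\mathbb N^S$. It has only finitely many, because the vectors $v$ are nonnegative and nonzero. Order $S$ and take the lexicographically largest solution $y$.

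We claim that $S'=\{v\in S\mid y_v\ge M\}$ is linearly independent. Otherwise, Cramer's rule applied to a minimal dependent subset gives a nonzero integer vector $\theta$, supported on $S'$, with $\sum_v\theta_vv=0$. Up to sign, its nonzero entries are determinants of order at most $D$ with entries in $\{0,\dots,m\}$, so $|\theta_v|\le M$. Then both $y+\theta$ and $y-\theta$ are solutions in $\mathbb N^S$. One of them is lexicographically larger than $y$, a contradiction.

Insert $y_v$ copies of $\gamma_v$ in $\pi_0$ for every $v\in S\setminus S'$. The resulting path has length at most $L$. Together with the cycles $\gamma_v$, $v\in S'$, it forms a scheme that represents $b$.
\end{IEEEproof}

\begin{theorem}\label{th:nl}
Fix $N\ge2$, and let $K$, $T$ and the network weights be given in binary. Then deciding $K^T$-codiagnosability is NL-complete, and $K^*(T)$ can be computed in polynomial time.
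\end{theorem}
\begin{IEEEproof}
(Membership) Form $\mathcal V^+$ by adding to $\mathcal V$ a sink, which becomes the only final state. Connect every state with $\varphi=1$ to the sink by an edge of weight zero. For each coordinate of $\rho$, give the sink a self-loop whose weight is the corresponding unit vector.

Along a path, $\kappa$ is $0$ when $\varphi$ first becomes $1$, and it then grows by at most $1$ per edge. So an accepting path satisfying (\ref{eq:cond}) has an accepting prefix with $\kappa=K$ and $\rho\le\mathbf d$. By Theorem~\ref{th:main}, the property fails if and only if $b=(K,\mathbf d)$ is the weight of an accepting path of $\mathcal V^+$.

Apply Lemma~\ref{lem:scheme} to $\mathcal V^+$. Since $N$ is fixed, $D$ is constant, and the number of states and the bound $L$ are polynomial in $|X|$. Edges can be checked directly from the input. A nondeterministic machine guesses $r\le D$ states. It then guesses $\pi$ edge by edge, storing only the current state, the length, the weight and which of the $r$ states have been visited. It guesses the closed paths at these states in the same way. This takes logarithmic space.

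Let $A$ be the $D\times r$ matrix with columns $w(\gamma_k)$. It remains to test whether $Ay=b-w(\pi)$ has a solution in $\mathbb N^r$. For $r=0$ this is an equality test. Otherwise the machine guesses $r$ rows of $A$ and checks that their determinant is nonzero. Cramer's rule gives the only candidate $y$. The machine checks that $y$ is integral and nonnegative and satisfies all $D$ equations.

The long numbers $d_{ij}$ and $y_k$ are never stored. They are obtained from the input and the stored numbers by a constant number of additions, subtractions, multiplications, comparisons and integer divisions. Each of these operations on binary integers is computable in logarithmic space (for division, see \cite{cdl}), and so is their composition. Hence the complement of the problem is in NL, and so is the problem.

(Hardness) Take a directed graph with vertices $u$ and $v$. Label every edge by an unobservable event $\tau$. Add a $\tau$-loop at each vertex and an $f$-loop at $v$, and let $X_0=\{u\}$ and $E_o=\emptyset$. Every view is $\epsilon$, which is also the view of the healthy string $\epsilon$. So the language is $K^T$-codiagnosable if and only if $v$ is unreachable from $u$.

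(Computing $K^*$) Let $m$ and $L$ be given by (\ref{eq:m}) and (\ref{eq:L}), and suppose that $K^*(T)$ is finite. Write the weight of an accepting path of $\mathcal V$ with $\rho\le\mathbf d$ in the form (\ref{eq:scheme}). If $\rho(\gamma_k)=0$ for some $k$, then $\kappa(\gamma_k)>0$, and increasing $y_k$ makes (\ref{eq:kstar}) infinite. So $\rho(\gamma_k)\ne0$, and hence $y_k\le\bar d$, for every $k$. This gives
\[
K^*(T)\le1+L+Dm\bar d .
\]
Testing the right-hand side as a value of $K$ decides whether $K^*(T)$ is finite. Binary search then finds $K^*(T)$ with polynomially many tests.
\end{IEEEproof}

The degree of the polynomial in Theorem~\ref{th:nl} is large, so the algorithm of Theorem~\ref{th:main} is preferable for moderate delays. However, schemes also reveal how diagnosis degrades when transmission slows down.

\begin{theorem}\label{th:slope}
Suppose that $|a_ia_j|>0$ for all $i\ne j$. With $m$ and $L$ as in (\ref{eq:m}) and (\ref{eq:L}), put
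\[
T_0=\min_{i\ne j}|a_ia_j|/L,\qquad \eta=(Dm+1)(L+1).
\]
Exactly one of the following holds:
\begin{enumerate}
\item[i)] $K^*(T)=\infty$ for all $T\le T_0$;
\item[ii)] there is a rational $\lambda\ge0$ such that
\[
|K^*(T)-\lambda/T|\le\eta\quad\text{for all }T\le T_0 .
\]
\end{enumerate}
Case ii) holds with $\lambda=0$ if and only if $\mathcal L(G)$ is $K$-codiagnosable for some $K$. For fixed $N$, the case and the value of $\lambda$ can be computed in polynomial time.
\end{theorem}
\begin{IEEEproof}
Let $\boldsymbol\ell$ be the vector having $|a_ia_j|$ wherever $\mathbf d$ has $d_{ij}$. For $T\le T_0$, each coordinate $c$ satisfies
\[
L\le\ell_c/T\le d_c<\ell_c/T+1 .
\]
In particular, $\rho(\pi)\le\mathbf d$ for the path $\pi$ of any scheme of $\mathcal V$. If there is no scheme, then $K^*(T)=0$ and ii) holds with $\lambda=0$. If some scheme has a cycle with $\rho(\gamma_k)=0$, then $\kappa(\gamma_k)>0$, and repeating that cycle proves i).

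Otherwise, associate with each scheme the linear program
\begin{equation}\label{eq:lp}
\max\Big\{\sum_k y_k\kappa(\gamma_k)\ \Big|\ y\in\mathbb R_{\ge0}^r,\ \sum_k y_k\rho(\gamma_k)\le\boldsymbol\ell\Big\}.
\end{equation}
Its feasible set is nonempty and bounded, so its value is rational. Let $\lambda$ be the largest value over the finitely many schemes.

For the upper bound, write the weight $(\kappa,\rho)$ of an accepting path with $\rho\le\mathbf d$ in the form (\ref{eq:scheme}). Set $y_k'=\max(y_k-1,0)$. For each coordinate $c$, the sum $\sum_ky_k'\rho_c(\gamma_k)$ is either $0$ or at most
\[
\textstyle\sum_ky_k\rho_c(\gamma_k)-1\le d_c-1<\ell_c/T .
\]
Hence $Ty'$ is feasible in (\ref{eq:lp}), and $\kappa\le L+Dm+\lambda/T$. By (\ref{eq:kstar}), $K^*(T)\le\lambda/T+\eta$.

For the lower bound, take a scheme and a point $y$ attaining $\lambda$. Set $y_k'=\max(\lfloor y_k/T\rfloor-L,0)$. For each $c$, the sum $\sum_ky_k'\rho_c(\gamma_k)$ is either $0$ or at most $\ell_c/T-L$. In both cases it is at most $d_c-L$. The accepting path with $y_k'$ copies of each $\gamma_k$ therefore has $\rho\le\mathbf d$. Since $y_k'\ge y_k/T-L-1$, it also has $\kappa\ge\lambda/T-Dm(L+1)$. This proves ii).

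Every $o\in\mathcal O_i(s)$ satisfies $P_{E_i}(o)=P_{E_i}(s)$. So $K$-codiagnosability implies $K^*(T)\le K$ for all $T$, which forces ii) with $\lambda=0$. Conversely, suppose that ii) holds with $\lambda=0$ but $\eta$-codiagnosability fails. Then there are a string $s$ with at least $\eta$ events after $f$ and healthy strings $s_i$ with $P_{E_i}(s_i)=P_{E_i}(s)$. For small $T$, all $d_{ij}$ with $i\ne j$ exceed the lengths of these strings. Taking $c_j=0$ for $j\ne i$ gives a common view for each $a_i$. Thus $K^*(T)>\eta$, a contradiction.

Finally, the case and the programs (\ref{eq:lp}) depend only on the tuples $(w(\gamma_1),\dots,w(\gamma_r))$ that occur in schemes. For fixed $N$ there are polynomially many candidate tuples. Whether one occurs is decided in NL by guessing a scheme, as in the proof of Theorem~\ref{th:nl}. Each program has constant dimension and is solved in polynomial time.
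\end{IEEEproof}

One might expect the transmission delay simply to be added to the centralized diagnosis delay. This is not so, even for two agents.

\begin{example}\label{ex:slope}
(Every positive rational slope occurs). Let $E_1=\{e_1,e_3\}$ and $E_2=\{e_2,e_3\}$, and let $\tau$ be unobservable. For integers $p,q\ge1$, take
\[
\mathcal L(G)=\overline{f(\tau^{p-1}e_3)^*\cup\{e_1,e_2\}(\tau^{q-1}e_3)^*}.
\]
A centralized observer detects the fault after $p$ steps. Now let $|a_1a_2|=1$ and $d=\lceil1/T\rceil$. The string with exactly $K$ events after $f$ has the single view $e_3^k$, where $k=\lfloor K/p\rfloor$. For $k\ge1$, a healthy string gives $a_1$ this view only if it starts with an undelivered $e_2$ and contains $k$ events $e_3$. This is possible exactly when $1+qk\le d$. The same holds for $a_2$ by symmetry, and $k=0$ is always ambiguous. Hence $K^*(T)=p\lceil d/q\rceil$ and $\lambda=p/q$. \hfill$\Box$
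\end{example}

\section{Lower Bounds}\label{sec:lower}

We now show that the dependence of (\ref{eq:time}) on $|G|$ and $N$ is unavoidable. All constructions use a complete network with unit weights and $T=1/d$, so that $d_{ij}=d$ for $i\ne j$. The first reduction adapts that of \cite{cassez} to communicating agents.

\begin{lemma}\label{lem:inter}
Let $N\ge2$, and let $A_0,\dots,A_N$ be complete deterministic automata accepting languages $U_0,\dots,U_N$ over a nonempty alphabet $\Sigma$. In polynomial time one can build a live deterministic system $G$ of size $O(\sum_i|A_i|)$ and $N$ agents with $d=2$, such that $\mathcal L(G)$ is $1^T$-codiagnosable if and only if $\bigcap_{i=0}^NU_i=\emptyset$.
\end{lemma}
\begin{IEEEproof}
Use unobservable events $f,\tau,\tau_0,\dots,\tau_N$ and observable events $\Sigma\cup\{\#,g_1,\dots,g_N\}$. Agent $a_i$ observes all observable events except $g_i$. A new initial state enters $A_i$ by $\tau_i$. The accepting states of $A_0$ lead by $f$ to a new state, and those of $A_i$, $i\ge1$, lead by $g_i$ to the same state. From there, $\#$ leads to a state with a $\tau$-loop.

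The strings with $\Delta=1$ are $\tau_0uf\#\tau^a$ with $u\in U_0$ and $a\ge0$. Their only view is $u\#$. A healthy string with this view for $a_i$ must be $\tau_jug_j\#\tau^b$ with $j\ge1$ and $u\in U_j$. Moreover $j=i$, since otherwise $a_i$ observes $g_j$. Conversely, if $u\in U_i$, then cutting all other senders two steps before the end of $\tau_iug_i\#$ gives the view $u\#$. So the faulty string is ambiguous for $a_i$ if and only if $u\in U_i$.
\end{IEEEproof}

\begin{theorem}\label{th:lower}
The following statements hold for deciding $K^T$-codiagnosability, and the lower bounds hold even for deterministic systems.
\begin{enumerate}
\item[i)] If $N$ is part of the input and numbers are in binary, the problem is PSPACE-complete. It is hard already for $K=1$ and $\bar d=2$.
\item[ii)] Under SETH, for every fixed $N\ge2$ and $\varepsilon>0$, no algorithm runs in time $O(|G|^{N+1-\varepsilon})$, even for $K=1$ and $\bar d=2$.
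\item[iii)] Under ETH, no algorithm runs in time
\[
2^{o(N^2)}(|G|+K+\bar d)^{O(N)} .
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
i) A state of the clocked graph in Theorem~\ref{th:main}, together with a counter for $\kappa$ that stops at $K$, takes polynomial space. A path satisfying (\ref{eq:cond}) can thus be guessed in polynomial space, which gives membership. Emptiness of the intersection of a given list of deterministic automata is PSPACE-complete \cite{kozen}, so Lemma~\ref{lem:inter} gives hardness.

ii) We use the variable-splitting argument known for automata intersection \cite{wehar}. Take a CNF formula with $\nu$ variables and $\mu$ clauses. Split the variables into groups $0,\dots,N$ of size at most $\lceil\nu/(N+1)\rceil$. Consider the words that list one literal of each variable and then one literal of each clause, both in a fixed order. Let $U_i$ consist of those words in which no variable of group $i$ occurs with both signs. Then $\bigcap_iU_i\ne\emptyset$ if and only if the formula is satisfiable.

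A deterministic automaton for $U_i$ stores the position in the word and the values assigned to group $i$. Its size is $2^{\nu/(N+1)}\mathrm{poly}(\nu,\mu)$, and the system of Lemma~\ref{lem:inter} can be built within the same bound. We may assume $\varepsilon\le1$. The stated algorithm would then decide satisfiability in time $2^{(1-\varepsilon/(N+1))\nu}\mathrm{poly}(\nu,\mu)$, contradicting SETH.

iii) The idea is that each channel can store one bit, namely whether it has been cut. Take a 3-CNF formula with $\mu\ge1$ distinct clauses. After adding unused variables, we may name its variables $v_{ij}$, $1\le i,j\le k$. Then $\mu=O(k^6)$.

The observable events are $\#$, $p_{ij}^\beta$ and $q_j^\beta$, for $1\le i,j\le k$ and $\beta\in\{0,1\}$. The unobservable events are $f$ and $\tau$. There are $N=3k$ agents:
\begin{itemize}
\item $k$ \emph{checkers}, the $i$-th of which observes $\#$ and the events $p_{ij}^\beta$ for all $j$ and $\beta$;
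\item $2k$ \emph{relays}, one for each event $q_j^\beta$, observing that event and $\#$.
\end{itemize}
Set $K=3\mu+1$ and $d=3\mu+2$. Encode the literal ``$v_{ij}=\beta$'' by the block
\[
p_{ij}^\beta\,q_j^{1-\beta}\,q_j^\beta .
\]
Let $W$ be the set of concatenations of $\mu$ blocks whose $t$-th block encodes a literal of the $t$-th clause. Let $R$ be the set of words over the $p$- and $q$-events in which every $p_{ij}^\beta$ is immediately followed by $q_j^\beta$. The language
\[
\mathcal L(G)=\overline{fW\#\tau^*\ \cup\ R\,\tau^d\#\tau^*}
\]
is live and is generated by a deterministic automaton of size polynomial in $k$.

The strings with $\Delta=K$ are $fu\#\tau^a$ with $u\in W$, and all their views contain $\#$. The healthy strings containing $\#$ are $u'\tau^d\#\tau^b$ with $u'\in R$. Because of the factor $\tau^d$, such a string has the single view $u'\#$. Hence $fu\#\tau^a$ is ambiguous for an agent if and only if it gives that agent a view in $R\#$.

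Suppose that the assignment $v_{ij}=\beta_{ij}$ satisfies the formula. Let $u$ select a true literal in each clause, and put $s=fu\#$. Since $|s|=d$, each sender may be cut at $0$ or at $|s|$. A relay cuts all other agents at $0$. Its view has no $p$-event and so lies in $R\#$. The $i$-th checker cuts at $0$ the other checkers and, for each $j$, the relay of $q_j^{1-\beta_{ij}}$. It cuts the remaining relays at $|s|$. The only $p$-events in its view are of the form $p_{ij}^{\beta_{ij}}$, and each is immediately followed by $q_j^{\beta_{ij}}$. Thus $s$ is ambiguous for all agents.

Conversely, suppose that $fu\#\tau^a$ is ambiguous for all agents. Assume that $u$ contains the block of $v_{ij}=\beta$ and, later, the block of $v_{ij}=1-\beta$. Take a view in $R\#$ of the $i$-th checker, which contains the $p$-events of both blocks. In this view the first of them is followed by $q_j^\beta$, so the event $q_j^{1-\beta}$ of the first block is undelivered. Only one agent observes $q_j^{1-\beta}$, so no later occurrence of it is delivered. But then $p_{ij}^{1-\beta}$ of the second block cannot be followed by $q_j^{1-\beta}$, a contradiction. The literals selected by $u$ are therefore consistent, and the formula is satisfiable.

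The stated algorithm would thus decide 3-SAT on $k^2$ variables in time $2^{o(k^2)}k^{O(k)}=2^{o(k^2)}$, contradicting ETH.
\end{IEEEproof}

\begin{remark}
(The cost of communication). Without communication, the product construction decides $K$-codiagnosability in time $(|G|+K)^{O(N)}$ \cite{qiu06,cassez}. By Theorem~\ref{th:lower}~iii), under ETH no such bound holds for the distributed problem, even when the delay bounds are added to the base.
\end{remark}

\section{Conclusion}\label{sec:concl}

The cut verifier replaces the exponential two-agent test for $K^T$-codiagnosability by one that is cubic in the system size and the delay bound. It extends to any network in which each sender's messages arrive in order. For a fixed number of agents, verification is NL-complete with binary parameters, and the least diagnosis delay is computable in polynomial time, as is its growth rate when distances are positive. Under SETH and ETH, respectively, the exponent of the system size and the factor $2^{O(N^2)}$ in (\ref{eq:time}) are optimal. The best dependence on $\bar d$ in (\ref{eq:time}), and the best degree in Theorem~\ref{th:nl}, remain open.

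\end{document}
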